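# Sharp risk bounds for Lasso and Dantzig selector on expander designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Castro bounded the $\ell_1$-risk and the prediction error of the lasso and the Dantzig selector on unbalanced expanders with expansion constant at most $1/12$. We allow any constant below $1/4$, replace $\log p$ by $\log(p/s)$, and bound the $\ell_q$-risk for every $1\le q\le2$. The new bound depends on the expansion at all set sizes, and no estimator can improve this dependence.

We also find the exact constants as the expansion constant tends to zero. The lasso is asymptotically minimax in prediction, but on the worst expanders it loses a factor of exactly $2$ in $\ell_1$. A polynomial time correction removes this factor. In $\ell_1$, expander designs are therefore asymptotically as accurate as observing all $p$ coordinates.

Finally, we compute the minimax $\ell_q$-rates on random expanders and on explicit expanders built from multiplicity codes.

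## 1. Introduction

Sparse binary matrices are attractive designs for high-dimensional regression. They are cheap to store and to apply, and some can be built without randomness. This paper asks what they cost in statistical accuracy. We observe
$$y=X\beta^\star+z,\qquad z\sim\mathcal N(0,\sigma^2I_n),$$
and study the lasso [Tib96] and the Dantzig selector [CT07]:
$$\beta^{\rm L}\in\arg\min_\beta\Big\{\tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1\Big\},\qquad
\beta^{\rm D}\in\arg\min_\beta\big\{\|\beta\|_1:\|X^\top(y-X\beta)\|_\infty\le\lambda\big\}.$$
The design is $X=\Phi/\sqrt d$, where $\Phi\in\{0,1\}^{n\times p}$ is the adjacency matrix of a bipartite graph whose $p$ left vertices have degree $d$. Write $N(S)$ for the set of neighbors of $S$. The *expansion profile* of the graph is
$$\varepsilon_k=\max_{1\le|S|\le k}\Big(1-\frac{|N(S)|}{d|S|}\Big),\qquad k\ge1,$$
so the graph is a $(k,\varepsilon)$-unbalanced expander exactly when $\varepsilon_k\le\varepsilon$. Fix $1\le s\le p/2$ and put
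$$\tau=\sigma\sqrt{2\log(p/s)},\qquad \Delta=\min_{|S|\le s}\|\beta^\star_{S^c}\|_1 .$$

De Castro [dC10] showed that if $\varepsilon_{2s}\le1/12$, then with high probability
$$\|\beta^{\rm L}-\beta^\star\|_1\le120\,\sigma s\sqrt{\log p}+4\Delta,\qquad \|X(\beta^{\rm L}-\beta^\star)\|_2\le96\,\sigma\sqrt{s\log p}+0.9\,\Delta/\sqrt s,\tag{1}$$
with similar bounds for the Dantzig selector. More is now known for other designs. Under restricted eigenvalue conditions, the lasso attains the minimax $\ell_q$-rate $\tau s^{1/q}$ [BLT18]. For Gaussian or nearly isometric designs, the leading constant of the quadratic risk is known [SC16, Bel18, GGWM24]. General expanders satisfy none of these hypotheses (Section 5). The $\ell_q$ guarantees for expanders in [AGR15, GMM22] rest on the $\mathrm{RIP}_q$ property, which for binary matrices takes about $s^q$ rows.

Our first result controls the $\ell_q$-risk through the quantity
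$$\omega_q=\min\big\{\|b\|_q:\ b\in\mathbb R_+^s,\ \ b_1+\dots+b_k\ge2\varepsilon_{2k}\ \text{ for all }k\le s\big\}.$$
Always $\omega_q\le2\varepsilon_{2s}$. For $q>1$ it can be much smaller, when small sets expand better than large ones.

**Theorem 1.1.** *Let $\varepsilon_{2s}\le\varepsilon<1/4$ and $\lambda\ge2\tau/(1-4\varepsilon)$. With probability at least $1-(s/p)^s$, both $\hat\beta=\beta^{\rm L}$ and $\hat\beta=\beta^{\rm D}$ satisfy*
$$\|X(\hat\beta-\beta^\star)\|_2\le C\,\frac{\lambda s+\Delta}{\sqrt s},\qquad
\|\hat\beta-\beta^\star\|_q\le C\,\big(s^{1/q-1}+\omega_q\big)(\lambda s+\Delta)\quad\text{for all }q\in[1,2],$$
*where $C$ depends only on $\varepsilon$. The same bounds hold in expectation.*

For $s$-sparse targets and $\lambda\asymp\tau$, the $\ell_q$-bound is of order $\tau(s^{1/q}+s\omega_q)$. The second term cannot be avoided by any estimator. Define the minimax risk of a design by
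$$\mathcal R_q(X)=\inf_{\hat\beta}\ \sup_{\|\beta^\star\|_0\le s}\mathbb E\|\hat\beta-\beta^\star\|_q .$$
From now on $c,C,C_0,p_0$ are positive universal constants unless stated otherwise.

**Theorem 1.2.** *Let $b_1\ge\dots\ge b_s\ge0$ with $b_1\ge1/s$ and $\|b\|_1\le1/6$, and let $p\ge\max(s^4,p_0)$. There is a graph with $n\le Cs^7\log^4p$ and $2\varepsilon_{2k}\le b_1+\dots+b_k$ for all $k\le s$, such that*
$$\mathcal R_q(X)\ge c\,\tau\big(s^{1/q}+s\|b\|_q\big)\quad\text{for all }q\in[1,2].$$

The two theorems thus give the order of the worst minimax risk among graphs with a prescribed profile. The condition $b_1\ge1/s$ only excludes cases where $s\|b\|_q\le s^{1/q}$.

We next return to the two losses in (1) and find the best constants.

**Theorem 1.3.** *Let $s\to\infty$, $p/s\to\infty$ and $\varepsilon_{2s}\log p=o(\log(p/s))$. The following hold with probability tending to one. Items (i) and (iii) are uniform over $s$-sparse targets.*

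*(i) The lasso with $\lambda=(1+4\varepsilon_{2s})\tau$ has prediction error at most $(1+o(1))\tau\sqrt s$. With $\lambda=3\tau/2$, it has $\ell_1$-error at most $(2+o(1))s\tau$.*

*(ii) For some such graphs and some $s$-sparse targets, the $\ell_1$-error of the lasso is at least $(2-o(1))s\tau$ for all $\lambda>0$ simultaneously.*

*(iii) For each fixed $\delta\in(0,1/4]$, the polynomial time estimator of Section 3.3 has $\ell_1$-error at most $(1+6\delta)s\tau$.*

When $s\le p^{1-c}$, the assumption on the graph is simply $\varepsilon_{2s}\to0$. No estimator on any design with unit columns can beat the constant $1$ in (iii). The prediction constant in (i) is also optimal on these graphs (Lemma 4.1).

The construction of [GUV09], with expansion constant $1/\log p$, meets the assumption with $n\le s^{1+\alpha}(\log p)^{O_\alpha(1)}$ for any fixed $\alpha>0$. These deterministic designs are therefore $\ell_1$-optimal including the constant.

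Last, we treat concrete graphs. A code with $p$ words of length $d$ over $Q$ letters defines a graph with $n=dQ$: join each word to its $d$ pairs (position, letter).

**Proposition 1.4.** *Let $1<q\le2$ and $p\ge\max(Q^4,p_0)$. Consider either*

*(a) a code with independent uniform words, where $Q\ge C_0s$ and $d\ge C_0\log p$; or*

*(b) the multiplicity code of Section 6.2, where $Q=d^m$, $p=d^r$, $d\ge48mrs^{1/m}$ and $q\ne m/(m-1)$.*

*Then, with probability $1-O(p^{-1/32})$ in case (a),*
$$\mathcal R_q(X)\asymp\tau\Big(s^{1/q}+\frac{s\log p}{d\log Q}\Big),$$
*with constants depending only on $q$ and $m$. The lasso and the Dantzig selector with $\lambda=3\tau$ attain this rate.*

For example, a random expander with $d\asymp\log p$ and $n\asymp s\log p$ has minimax $\ell_2$-risk of order $\tau s/\log(2s)$. A Gaussian design of that size gives $\tau\sqrt s$. In both families, the rate $\tau s^{1/q}$ requires $n\gtrsim s^{2-1/q}$. This exponent is reached explicitly for $q=m/(m-1)$.

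**Proposition 1.5.** *Fix an integer $m\ge2$. For all $2\le s\le p/2$, one can construct in deterministic polynomial time a graph with*
$$n\le C_m\,s^{1+1/m}\log^{m+1}p,\qquad\varepsilon_{2s}\le1/12,\qquad\omega_q\le s^{1/q-1}\ \text{ for }1\le q\le m/(m-1).$$
*In particular, $O(s^{3/2}\log^3p)$ rows give the optimal rates in prediction and in every $\ell_q$, $1\le q\le2$.*

Section 2 proves the basic inequality for expanders. Sections 3 and 4 contain the upper and lower bounds. Section 5 discusses the standard design conditions, and Section 6 gives the constructions.

## 2. Unbalanced expander graphs

The following lemma refines the edge counting of [BGIKS08] and [FR13, Chapter 13]. Its point is that a single vector $u$ serves all set sizes. Write $h^*$ for the nonincreasing rearrangement of $(|h_j|)$, and $[k]=\{1,\dots,k\}$.

**Lemma 2.1.** *For every $h\in\mathbb R^p$ there is $u\in\mathbb R_+^p$ with $\|u\|_2\le\|Xh\|_2$ and*
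$$\sum_{j\le k}h_j^*\le\sum_{j\le k}u_j+2\varepsilon_{2k}\|h\|_1\quad\text{for all }k\le p.$$

*Proof.* Relabel so that $a_j=|h_j|$ is nonincreasing. Put
$$O_j=N(j)\setminus N([j-1]),\qquad c_j=d-|O_j|,\qquad u_j=\frac1d\sum_{i\in O_j}|(\Phi h)_i|.$$
The sets $O_j$ are disjoint and have size at most $d$, so $\|u\|_2\le\|Xh\|_2$ by Cauchy–Schwarz.

Fix $k$, let $\varepsilon=\varepsilon_{2k}$, and let $e_l=|N(l)\cap N([k])|$ for $l>k$. For $i\in O_j$,
$$a_j\le|(\Phi h)_i|+\sum_{l>j:\ i\in N(l)}a_l .$$
Summing over $i\in O_j$ and $j\le k$ gives
$$d\sum_{j\le k}(a_j-u_j)\le2\sum_{j\le k}c_ja_j+\sum_{l>k}e_la_l.\tag{2}$$

By expansion, $D_j=\varepsilon dj-(c_1+\dots+c_j)$ is nonnegative for $j\le k$. Summation by parts yields
$$\sum_{j\le k}c_ja_j\le\varepsilon d\sum_{j\le k}a_j-D_ka_k .$$

If $U$ is disjoint from $[k]$ and $|U|\le k$, the expansion of $[k]\cup U$ gives $\sum_{l\in U}(e_l-\varepsilon d)\le D_k$. So the $k$ largest of the numbers $(e_l-\varepsilon d)_+$ have sum at most $D_k$, and each of the others is at most $D_k/k\le\varepsilon d$. Hence
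$$\sum_{l>k}e_la_l\le D_ka_k+2\varepsilon d\sum_{l>k}a_l .$$
The right side of (2) is therefore at most $2\varepsilon d\|h\|_1$. ∎

**Corollary 2.2.** *For all $h\in\mathbb R^p$ and $q\in[1,2]$,*
$$\|h_S\|_1\le\sqrt k\,\|Xh\|_2+2\varepsilon_{2k}\|h\|_1\qquad(|S|\le k),\tag{3}$$
$$\|h_S\|_q\le s^{1/q-1/2}\|Xh\|_2+\omega_q\|h\|_1\qquad(|S|\le s),\tag{4}$$
$$\|h\|_q\le s^{1/q-1/2}\|Xh\|_2+(\omega_q+s^{1/q-1})\|h\|_1.\tag{5}$$

*Proof.* Inequality (3) follows by Cauchy–Schwarz. Let $b$ attain $\omega_q$, and put $v_j=u_j+b_j\|h\|_1$ for $j\le s$. The partial sums of $v$ dominate those of $h^*$. Summation by parts gives
$$\sum_{j\le s}(h_j^*)^q\le\sum_{j\le s}(h_j^*)^{q-1}v_j,$$
and Hölder's inequality yields (4). For (5), use $h_j^*\le\|h\|_1/s$ for $j>s$. ∎

## 3. Main results and proofs

Fix a set $S$ of size $s$ with $\|\beta^\star_{S^c}\|_1=\Delta$. Let $\zeta$ be the Euclidean distance from $z$ to
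$$\mathcal K=\{v\in\mathbb R^n:\ X_S^\top v=0,\ \|X^\top v\|_\infty\le\tau\}.$$
Lemma 3.3 below shows that $\zeta$ is at most of order $\sigma\sqrt s$.

### 3.1. Lasso case

**Proposition 3.1.** *Let $\varepsilon_{2s}\le\varepsilon<1/4$ and suppose that $\kappa=(1-4\varepsilon)\lambda-(1-2\varepsilon)\tau\ge0$. For every $A\ge(2\lambda-\tau)\sqrt s+\zeta$, the error $h=\beta^{\rm L}-\beta^\star$ satisfies*
$$\|Xh\|_2\le A+2\lambda\Delta/A,\qquad\kappa\|h\|_1\le A^2/4+2\lambda\Delta .$$

*Proof.* Put $x=\|Xh\|_2$. The optimality conditions give
$$x^2\le\langle z,Xh\rangle+\lambda\big(\|\beta^\star\|_1-\|\beta^{\rm L}\|_1\big).$$
By the definition of $\zeta$, we have $\langle z,Xh\rangle\le\zeta x+\tau\|h_{S^c}\|_1$. Also $\|\beta^\star\|_1-\|\beta^{\rm L}\|_1\le\|h_S\|_1-\|h_{S^c}\|_1+2\Delta$. Thus
$$x^2\le\zeta x+(2\lambda-\tau)\|h_S\|_1-(\lambda-\tau)\|h\|_1+2\lambda\Delta .$$
Applying (3) gives $x^2+\kappa\|h\|_1\le Ax+2\lambda\Delta$, which implies both claims. ∎

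In our normalization, the tuning behind (1) is $\lambda=10\sigma\sqrt{\log p}$. For $p\ge8$, Lemma 3.3 allows $A=25\sigma\sqrt{s\log p}$ with probability $1-p^{-2}$. With $\varepsilon=1/12$, the constants $120,\,4,\,96,\,0.9$ in (1) then become $29,\,3.7,\,25,\,0.8$. The same holds with any $1\le k\le s$ in place of $s$.

### 3.2. Dantzig selector case

At our values of $\lambda$, the target need not satisfy the Dantzig constraint. We therefore compare with the lasso.

**Proposition 3.2.** *Let $\varepsilon_{2s}\le\varepsilon<1/4$, $\eta=1-4\varepsilon$ and $g=\beta^{\rm D}-\beta^{\rm L}$. Then*
$$\|Xg\|_2^2\le2\lambda\|g\|_1,\qquad\|g\|_1\le\frac{8\lambda s}{\eta^2}+\frac4\eta\big(\Delta+\|\beta^{\rm L}-\beta^\star\|_1\big).$$

*Proof.* The lasso satisfies the Dantzig constraint. Hence $\|X^\top Xg\|_\infty\le2\lambda$, which gives the first claim. It also follows that $\|\beta^{\rm D}\|_1\le\|\beta^{\rm L}\|_1$, so $\|g\|_1\le2\|g_S\|_1+2\|\beta^{\rm L}_{S^c}\|_1$. By (3),
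$$\eta\|g\|_1\le2\sqrt{2\lambda s\|g\|_1}+2\|\beta^{\rm L}_{S^c}\|_1\le\frac\eta2\|g\|_1+\frac{4\lambda s}\eta+2\|\beta^{\rm L}_{S^c}\|_1 .$$
The second claim follows. ∎

*Proof of Theorem 1.1.* Here $\kappa\ge(1-4\varepsilon)\lambda/2$ and $\sigma\le\tau\le\lambda$. By Lemma 3.3, $\zeta\le(3\sigma+\tau)\sqrt s$ with probability at least $1-(s/p)^s$. Take $A=2\lambda\sqrt s+\zeta$. Propositions 3.1 and 3.2 give the prediction and $\ell_1$ bounds, and (5) gives the $\ell_q$ bounds. For expectations, use $\mathbb E\zeta^2\le10\sigma^2s$. ∎

*Proof of Theorem 1.3(i).* Now $\Delta=0$, $\varepsilon=\varepsilon_{2s}\to0$, and $\zeta\le5\sigma\sqrt s=o(\tau\sqrt s)$ with probability at least $1-e^{-2s}$. For $\lambda=(1+4\varepsilon)\tau$, we eventually have $\kappa\ge0$ and may take $A\sim\tau\sqrt s$. For $\lambda=3\tau/2$, we have $\kappa\sim\tau/2$ and may take $A\sim2\tau\sqrt s$. Apply Proposition 3.1. ∎

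### 3.3. The peeled lasso

Rows shared by many active columns can bias the lasso. The following correction uses each row at most once. It is in the spirit of the sequential decoders for expander codes [SS96].

1. Compute $\beta^{\rm L}$ with $\lambda=3\tau/2$. Obtain $\beta^0$ by keeping its entries of magnitude above $3\tau/\delta^2$. Set $y^0=y-X\beta^0$, $T=\emptyset$ and $w=0$.
2. While there is an index $j$ for which
$$\frac1{\sqrt d}\sum_{i\in N(j)\setminus N(T)}y^0_i$$
has magnitude above $(1+\delta)\tau$, set $w_j$ equal to this number and append $j$ to $T$.
3. Output $\beta^0+w$.

No index is chosen twice, so there are at most $p$ iterations.

For an ordered set $T$ and $j\in T$, let $O_j^T$ be the set of neighbors of $j$ that are not adjacent to a predecessor of $j$. Put $Z_j^T=d^{-1/2}\sum_{i\in O_j^T}z_i$. Let $f=\lceil\delta^2s\rceil$, and call a set $W$ *admissible* if $|W\setminus S|\le2f$. For large $s$, admissible sets have size at most $2s$.

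*Proof of Theorem 1.3(iii).* Write $\varepsilon=\varepsilon_{2s}$ and $h=\beta^{\rm L}-\beta^\star$. We work on the event of Lemma 3.4. By the proof of (i), we may also assume $\|h\|_1\le3s\tau$ and $\|Xh\|_2\le3\tau\sqrt s$.

Put $\gamma=\beta^\star-\beta^0$, so that $y^0=X\gamma+z$. We must bound $\|w-\gamma\|_1$. The vector $\gamma$ is supported in $S'=S\cup\operatorname{supp}\beta^0$, and the bound on $\|h\|_1$ gives $|S'\setminus S|\le f$.

*Step 1: collisions carry little mass.* Let $k=\lfloor4\varepsilon s\rfloor+1=o(s)$. We have $|\gamma_j|\le|h_j|+3\tau/\delta^2$, so (3) gives
$$\iota:=\sum_{j\le k}\gamma_j^*\le3\tau\sqrt{ks}+6\varepsilon s\tau+3k\tau/\delta^2=o(s\tau).$$
Consider any stage of the algorithm at which $|T\setminus S'|\le f$. Then $W=T\cup S'$ is admissible. Let $c_l\le d$ count the neighbors that $l\in W$ shares with other members of $W$. Expansion gives $\sum_lc_l\le2(d|W|-|N(W)|)\le4\varepsilon ds$. Hence
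$$\sum_{l\in W}\frac{c_l}d\,|\gamma_l|\le\iota.\tag{6}$$
For $j\in T$ we have $w_j=Z_j^T+d^{-1}\sum_{i\in O_j^T}(\Phi\gamma)_i$. The sets $O_j^T$ are disjoint, and $d-|O_j^T|\le c_j$. Apply (6) once to the missing edges and once to the contributions of other columns. This gives
$$\sum_{j\in T}|w_j-\gamma_j-Z_j^T|\le2\iota.\tag{7}$$

*Step 2: there are few false selections.* Suppose that $F=T\setminus S'$ reaches size $f$. Since $\gamma$ vanishes on $F$, (7) and Lemma 3.4(a) give
$$(1+\delta)f\tau<\sum_{j\in F}|w_j|\le(1+o(1))f\tau+o(s\tau).$$
This is eventually impossible, because $f\ge\delta^2s$. Thus (6) and (7) hold for the final $T$, which is admissible. By Lemma 3.4(b),
$$\|w-\gamma_T\|_1\le(2\delta+o(1))s\tau.\tag{8}$$

*Step 3: the unselected coordinates.* Let $U=S'\setminus T$. Let $v$ be $X\gamma$ with its entries in $N(T)$ set to zero, and put $x=\|v\|_2$. Only columns in $U$ contribute to $v$, so the stopping rule gives $\langle y^0,v\rangle\le(1+\delta)\tau\|\gamma_U\|_1$. Since $\langle y^0,v\rangle=x^2+\langle z,v\rangle$, Lemma 3.4(c) yields
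$$x^2\le(1+\delta)\tau\|\gamma_U\|_1+2\delta\tau\sqrt s\,x .$$
On each of the $d-c_l$ unshared neighbors of $l\in U$, the entry of $v$ is $\gamma_l/\sqrt d$. Hence $x^2\ge\sum_{l\in U}(1-c_l/d)\gamma_l^2$. Cauchy–Schwarz and (6) give
$$\|\gamma_U\|_1\le\sqrt{s+f}\,x+\iota .$$
The last two displays imply $x\le(1+\delta)\tau\sqrt{s+f}+2\delta\tau\sqrt s+o(\tau\sqrt s)$. Therefore
$$\|\gamma_U\|_1\le\big((1+\delta)(1+\delta^2)+2\delta\sqrt{1+\delta^2}+o(1)\big)s\tau\le(1+3.5\delta+o(1))s\tau .$$
Adding (8) completes the proof. ∎

### 3.4. Noise control

We assume independent noise. The statements in [dC10] allow correlations, but some restriction is needed for its noise bound: if all $z_i$ are equal, then $X_j^\top z$ has variance $d\sigma^2$.

The next proof combines Šidák's inequality with Gaussian concentration, a device used in discrepancy theory [Rot17].

**Lemma 3.3.** *We have $\mathbb E\zeta^2\le10\sigma^2s$, and $\mathbb P\big(\zeta>\sigma(3\sqrt s+\sqrt{2t})\big)\le e^{-t}$ for all $t>0$.*

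*Proof.* Let $z'$ be the projection of $z$ onto the orthogonal complement of the columns of $X_S$. Each $X_j^\top z'$ is centered Gaussian with variance at most $\sigma^2$, so $\mathbb P(|X_j^\top z'|>\tau)\le s/p$.

Šidák's inequality [Sid67] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
$$\mathbb P(z'\in\mathcal K)\ge(1-s/p)^p\ge4^{-s}.$$
The function $G=\operatorname{dist}(z',\mathcal K)$ is $1$-Lipschitz in $z$, so $\mathbb P(G=0)\le\exp(-(\mathbb EG)^2/2\sigma^2)$. Thus $\mathbb EG\le2\sigma\sqrt s$, and
$$\mathbb E\zeta\le\mathbb E\|z-z'\|_2+\mathbb EG\le3\sigma\sqrt s .$$
Since $\zeta$ is also $1$-Lipschitz, both claims follow from Gaussian concentration and the bound $\operatorname{Var}\zeta\le\sigma^2$. ∎

**Lemma 3.4.** *In the setting of Theorem 1.3(iii), the following hold with probability tending to one.*

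*(a) $\sum_{j\in F}|Z_j^T|\le(1+o(1))f\tau$ for every ordered $T$ with $|T|\le2s$ and every $F\subseteq T$ of size $f$.*

*(b) $\sum_{j\in T}|Z_j^T|\le(2\delta+o(1))s\tau$ for every admissible $T$, in any order.*

*(c) $|\langle z,v\rangle|\le2\delta\tau\sqrt s\,\|v\|_2$ whenever $W$ is admissible, $T\subseteq W$, $\gamma$ is supported in $W$, and $v$ is $X\gamma$ with its entries in $N(T)$ set to zero.*

*Proof.* With probability at least $1-e^{-s}$, a family of $M$ centered Gaussians of variance at most $V$ has maximum at most $\sqrt{2V(\log M+s)}$.

We first remove the dependence on the order. Let $|T|\le2s$, give $F\subseteq T$ its increasing order, and choose signs $e_j$. The vector
$$d^{-1/2}\sum_{j\in F}e_j\big(\mathbf 1_{O_j^T}-\mathbf 1_{O_j^F}\big)$$
is supported on rows with at least two neighbors in $T$. There are at most $2\varepsilon_{2s}ds$ such rows, and the entries are at most $2/\sqrt d$ in magnitude. Its squared norm is thus at most $8\varepsilon_{2s}s$. There are at most $(4p)^{2s}$ such vectors. So, uniformly,
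$$\sum_{j\in F}|Z_j^T|\le\sum_{j\in F}|Z_j^F|+O\big(\sigma s\sqrt{\varepsilon_{2s}\log p}\big)=\sum_{j\in F}|Z_j^F|+o(s\tau).$$

Each sum $\sum_{j\in F}e_jZ_j^F$ has variance at most $\sigma^2|F|$. For (a), take $V=\sigma^2f$ and $M=(2ep/f)^f$. For (b), take $V=2\sigma^2s$ and $M=8^s(ep/2f)^{2f}$, for which $\log M=(1+o(1))\delta^2s\tau^2/\sigma^2$.

In (c), the number of pairs $(W,T)$ is at most this last $M$. For each pair, $v$ ranges over a subspace of dimension at most $2s$. By Gaussian concentration, with probability at least $1-e^{-s}$, the projections of $z$ on all these subspaces have norm at most
$$\sigma\sqrt{2s}+\sigma\sqrt{2(\log M+s)}=(\sqrt2+o(1))\delta\tau\sqrt s.\qquad∎$$

## 4. Lower bounds

By scaling, we take $\sigma=1$ in the proofs of this section.

### 4.1. Arbitrary designs

Bounds of the following type are classical; see [YZ10] for general designs. We include a proof of the form we need.

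**Lemma 4.1.** *Let $\delta\in(0,1)$, let $p/s$ be large enough in terms of $\delta$, and let $X$ be any matrix with unit columns. For every estimator and every $q\in[1,2]$, some $s$-sparse target satisfies*
$$\mathbb P\big(\|\hat\beta-\beta^\star\|_q\ge(1-\delta)^3s^{1/q}\tau\big)\ge1-\delta .$$
*If $X=\Phi/\sqrt d$, some $s$-sparse target satisfies $\mathbb E\|X(\hat\beta-\beta^\star)\|_2^2\ge(1-2\varepsilon_{2s})(1-\delta)^3s\tau^2$.*

*Proof.* Form $s$ disjoint blocks of $m=\lfloor p/s\rfloor$ coordinates. In each block, independently, put the value $a=(1-\delta)\tau$ at a uniform position $J$.

Fix a block and condition on the others. Let $L_j$ be the likelihood ratio of "$J=j$" against an empty block. Then $\log L_J\sim\mathcal N(a^2/2,a^2)$. By a change of measure, a data-dependent list of at most $\ell=\delta^{-2}+1$ positions contains $J$ with probability at most
$$\mathbb P(L_J>m^{1-\delta})+\ell m^{-\delta}\le\delta^2 .$$
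Consider the list of positions in the block where $\hat\beta_j>\delta a$. If it misses $J$ or is longer than $\ell$, the block contributes at least $((1-\delta)a)^q$ to $\|\hat\beta-\beta^\star\|_q^q$. By Markov's inequality, this happens in at least $(1-\delta)s$ blocks with probability at least $1-\delta$. This proves the first claim.

The Bayes prediction risk equals $\frac12\mathbb E\|X(\tilde\beta-\beta^\star)\|_2^2$, where $\tilde\beta$ is drawn from the posterior. By the list bound, $\tilde\beta-\beta^\star$ has on average at least $2(1-\delta)s$ nonzero entries, all equal to $\pm a$. At least a fraction $1-2\varepsilon_{2s}$ of the edges leaving its support end in unshared rows. This proves the second claim. ∎

### 4.2. Proof of Theorem 1.3(ii)

Let $d=\lfloor s^{1/4}\rfloor$. Join one right vertex, numbered $0$, to all left vertices, and give each left vertex $d-1$ private neighbors. Then $\varepsilon_{2s}\le1/d$, so the assumption of the theorem holds. (This graph has $n>p$; the theorem places no restriction on $n$.)

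Let $m=\lfloor\sqrt s\rfloor$. Let $\beta^\star$ equal $3s\tau$ on a set $S_+$ of size $s-m$, equal $-3s\tau$ on a set $S_-$ of size $m$, and vanish elsewhere.

Consider any $\lambda$ for which $h=\beta^{\rm L}-\beta^\star$ has $\|h\|_1\le2s\tau$. Then $\beta^{\rm L}$ has the correct signs on $S_\pm$. We have
$$X_j^\top(y-X\beta^{\rm L})=g_j+\xi-(1-1/d)h_j,\qquad\xi=\frac{z_0}{\sqrt d}-\frac1d\sum_lh_l,$$
where the $g_j$ are independent $\mathcal N(0,1-1/d)$ variables. With $\theta=\lambda-\xi$, the optimality conditions give
$$(1-1/d)h_j\ \begin{cases}=g_j-\theta&\text{on }S_+,\\ =g_j+\theta+2\xi&\text{on }S_-,\\ \ge g_j-\theta&\text{everywhere.}\end{cases}$$

Fix $\delta\in(0,1/2)$. With probability tending to one, the following hold:

- $|z_0|\le\tau$;
- the averages of $g$ over $S_+$ and over $S_-$ are $o(\tau)$;
- more than $2s/\delta$ indices have $g_j>(1-\delta)\tau$.

This event does not depend on $\lambda$. Averaging the two equalities gives $\theta=O(\tau)$ and $\xi=O(s\tau/m)$. Since $d=o(m)$,
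$$\sum_lh_l=\sqrt d\,z_0-d\xi=o(s\tau).$$
The inequality forces $\theta\ge(1-2\delta)\tau$, as otherwise $\|h\|_1>2s\tau$. So the negative entries of $h$ have total mass at least $(1-2\delta-o(1))s\tau$. The positive entries have the same mass up to $o(s\tau)$. Since $\delta$ is arbitrary, the claim follows. ∎

### 4.3. Proof of Theorem 1.2

For a bounded random vector $U$ independent of $z$, let $P_U$ be the law of $U+z$. We use two standard facts about total variation.

**Lemma 4.2.** *For independent $U_1,\dots,U_k$ and independent $V_1,\dots,V_k$,*
$$\mathrm{TV}(P_{\sum U_i},P_{\sum V_i})\le\sum_i\mathrm{TV}(P_{U_i},P_{V_i}).\tag{9}$$
*With primes denoting independent copies,*
$$4\,\mathrm{TV}(P_U,P_V)^2\le\mathbb Ee^{\langle U,U'\rangle}-2\,\mathbb Ee^{\langle U,V'\rangle}+\mathbb Ee^{\langle V,V'\rangle}.\tag{10}$$

*Proof.* For (9), replace one summand at a time; convolution does not increase total variation. The right side of (10) is the squared $L^2(P_0)$-distance between the two densities with respect to $P_0$. The left side is their squared $L^1(P_0)$-distance. ∎

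We build a graph in which many weak coordinates imitate a few strong ones. Put
$$\delta=\frac1{12s^2\log p},\qquad d=\lceil20s\delta^{-2}\log p\rceil,\qquad\pi=b/8 .$$
The alphabet consists of $[s]$ and $\lceil1/\delta\rceil$ further letters, so $n\le Cs^7\log^4p$. Let $\nu$ give mass $\pi_j$ to the letter $j\le s$, and spread the remaining mass evenly over the further letters. For $j\le s$, word $j$ is constantly equal to $j$. The other $p-s$ words have independent letters with law $\nu$.

*Expansion.* Fix a nonempty set $W$ of at most $2s$ words, and let $k=\lceil|W|/2\rceil$. At each position, reveal the constant words first. Each subsequent word repeats an earlier letter with probability at most $2(\pi_1+\dots+\pi_k)+2s\delta$. The positions are independent. By Hoeffding's inequality,
$$1-\frac{|N(W)|}{d|W|}\le2(\pi_1+\dots+\pi_k)+3s\delta$$
except with probability $e^{-2d\delta^2}\le p^{-40s}$. There are at most $p^{2s}$ sets $W$. Since $6s\delta\le b_1/2$, the profile condition holds except with probability $p^{-38s}$.

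*Inner products.* Let $v=\sum_{j\le s}\pi_jX_j$, so that $\|X_j-v\|_2^2\le2$ for all $j$. For distinct $j,l>s$, the product $\langle X_j-v,X_l-v\rangle$ is an average of $d$ independent terms in $[-2,2]$, each of mean at most $\delta$. It exceeds $2\delta$ with probability at most $e^{-d\delta^2/8}\le p^{-2s}$. The hypotheses force $s\ge6$. We can therefore fix a code that satisfies the profile condition and has all these products at most $2\delta$.

*Testing.* Let $a^2=\frac18\log p$, and let $J$ be uniform on $\{s+1,\dots,p\}$. Translating by $-av$ and using (10),
$$4\,\mathrm{TV}(P_{aX_J},P_{av})^2\le e^{2\delta a^2}-1+\frac{e^{2a^2}}{p-s}\le\frac1{24s^2}+\frac2{s^3}\le\frac1{s^2}.$$
Let $e_j$ denote the standard basis vectors and $J_i$ independent copies of $J$. Compare the $s$-sparse targets
$$a(e_{J_1}+\dots+e_{J_s})\qquad\text{and}\qquad as\sum_{j\le s}\pi_je_j .$$
By (9), the two laws of $y$ are within total variation $1/2$. On the first $s$ coordinates, the targets equal $0$ and $as\pi$. The two-point bound gives $\mathcal R_q(X)\ge as\|\pi\|_q/8$. Lemma 4.1 supplies the term $\tau s^{1/q}$. ∎

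### 4.4. Random codes and orthogonal arrays

A code has *strength* $t$ if any $t$ letters of a uniformly chosen word are independent and uniform. The next proof imitates one column by many columns that overlap it, as the tree vectors of [GMM22] do. Here the imitation has to hold in distribution.

**Lemma 4.3.** *Let $Q\ge\max(s,256)$, and let $t$ be an integer with $1\le t\le d/4$ and $p\ge Q^{4t}$. If the code has strength $4t$, then for every estimator some $s$-sparse target satisfies*
$$\mathbb P\Big(|\hat\beta_1-\beta_1^\star|\ge c\,\sigma\sqrt{t\log Q}\,\Big\lfloor\frac{st}{2d}\Big\rfloor\Big)\ge\frac14 .$$
*A code with independent uniform words has the same property with probability at least $1-4Q^{-t/4}$.*

*Proof.* Split the positions into $B=\lceil d/t\rceil$ blocks $I_1,\dots,I_B$ of size at most $t$. Put
$$M=\lfloor s/B\rfloor\ge\lfloor st/2d\rfloor,\qquad K=Q^{3t},\qquad a^2=\tfrac16\log K .$$
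We may assume $M\ge1$. For a set $I$ of at most $t$ positions, let $J_I$ be uniform among the indices whose word agrees with word $1$ on $I$. Let $V_I$ be the normalized column of an ideal word, which agrees with word $1$ on $I$ and has independent uniform letters elsewhere.

Two independent copies of word $J_I$ agree on a set $T\subseteq I^c$ with probability at most $Q^{-|T|}+1/K$. Moreover $\mathbb P(J_I=1)\le1/K$. For strength $4t$, both facts follow from the definition. For a random code they hold on average over the code, because $\mathbb E\,(1+\mathrm{Bin}(p-1,Q^{-|I|}))^{-1}\le Q^{|I|}/p$. If one of the two words is ideal, the agreement probability is exactly $Q^{-|T|}$.

Put $\theta=e^{a^2/d}-1$. For the columns $U,U'$ of two words that agree on $I$,
$$e^{a^2\langle U,U'\rangle}=(1+\theta)^{|I|}\sum_{T\subseteq I^c}\theta^{|T|}\,\mathbf 1\{\text{the words agree on }T\}.$$
So (10) gives, on average in the random case,
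$$4\,\mathrm{TV}(P_{aX_{J_I}},P_{aV_I})^2\le e^{a^2}/K=K^{-5/6}.\tag{11}$$

The ideal columns satisfy an exact identity, in which all summands are independent:
$$V_{I_1}+\dots+V_{I_B}\ \overset{\rm law}=\ X_1+V_\emptyset^{(1)}+\dots+V_\emptyset^{(B-1)}.\tag{12}$$
Indeed, on both sides each position receives the letter of word $1$ and $B-1$ independent uniform letters.

Let $\beta^{(0)}$ be a sum of $M$ independent copies of $a\sum_{b\le B}e_{J_{I_b}}$. Let $\beta^{(1)}$ be $aMe_1$ plus $M(B-1)$ independent copies of $ae_{J_\emptyset}$. Both are $s$-sparse, and $\beta_1^{(1)}\ge aM$. By (9), (11), (12) and $s\le K^{1/3}$,
$$\mathrm{TV}(P_{X\beta^{(0)}},P_{X\beta^{(1)}})+\mathbb P(\beta_1^{(0)}\ne0)\le sK^{-5/12}+s/K\le2Q^{-t/4}.$$
The left side is thus at most $1/2$. In the random case, Markov's inequality gives this with the stated probability. Comparing $\hat\beta_1$ with $aM/2$ now shows that, under one of the two priors, the error is at least $aM/2$ with probability at least $1/4$. ∎

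## 5. Standard conditions

### 5.1. Compatibility and universal distortion

Inequality (3) is the universal distortion property used in [dC10], with parameter $1$ and magnitude $2\varepsilon_{2s}$. On the cone $\|h_{S^c}\|_1\le c_0\|h_S\|_1$, it gives a compatibility constant of at least $1-2(1+c_0)\varepsilon_{2s}$.

The usual sufficient condition for robust recovery is $\varepsilon_{2s}<1/6$ [BGIKS08, FR13]. For noiseless recovery, the value $1/4$ is essentially implicit in results on linear programming decoding [FMSSW07, DSV12].

### 5.2. Restricted eigenvalue

By (4), the restricted eigenvalue of [BRT09] is at least $1-(1+c_0)\sqrt s\,\omega_2$.

It is remarked in [dC10] that the compatibility bound carries over to the restricted eigenvalue. This cannot hold with a constant independent of $s$. Such a constant would give the lasso an $\ell_2$-error of order $\sigma\sqrt{s\log p}$ with high probability. That contradicts Lemma 4.3 for random expanders with $d\asymp\log p$, $Q\asymp s$ and $p\ge Q^4$.

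### 5.3. RIP properties

Binary $\mathrm{RIP}_q$ matrices need $\Omega(s^q)$ rows [AGR15]. Propositions 1.4 and 1.5 reach the smaller exponent $2-1/q$ because (4) only bounds $\|Xh\|_2$ from below. The degree $s^{1-1/q}$ also appears, as a secondary term, in [AGR15, Theorem 3.1].

Kümmerle and Mixon [KM26] construct explicit $\mathrm{RIP}_2$ matrices with $n=s^{3/2+o(1)}$ and a slowly growing ratio $p/n$, also using incidence geometry. For $m=2$ our matrices have the same exponent. They are not restricted isometries, but they are sparse and binary and allow any $p$.

## 6. Construction of design matrices

Put $\rho=\log p/(d\log Q)$. We first prove the lower bound in Proposition 1.4. Take $t=\lfloor\log p/(4\log Q)\rfloor$, so that $t\ge1$ and $Q^t\ge p^{1/8}$. Lemmas 4.1 and 4.3 then give the claim; the strength required in case (b) is checked in Section 6.2.

For the upper bound, Theorem 1.1 reduces the task to showing
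$$\varepsilon_{2s}\le1/12\qquad\text{and}\qquad\omega_q\lesssim s^{1/q-1}+\rho.\tag{13}$$

### 6.1. Probabilistic construction

For $k\le2s$, put
$$\phi(k)=e\Big(\frac kQ\Big)^{3/4}+\frac{12\log p}{d\log(Q/k)} .$$
For a set $W$ of $k$ random words, $dk-|N(W)|$ is stochastically dominated by $\mathrm{Bin}(dk,k/Q)$. By the Chernoff bound, it exceeds $\phi(k)dk$ with probability at most
$$\Big(\frac{ek}{Q\phi(k)}\Big)^{\phi(k)dk}\le\Big(\frac kQ\Big)^{\phi(k)dk/4}\le p^{-3k}.$$
The function $\phi$ is increasing. So with probability at least $1-2p^{-2}$, we have $\varepsilon_k\le\phi(k)$ for all $k\le2s$.

For $C_0$ large, $\phi(2s)\le1/12$ and $\log Q/\log(Q/2k)\le1+\log(2k)$ for $k\le s$. Hence
$$2\varepsilon_{2k}\le C(k/s)^{3/4}+C\rho(1+\log k).$$
In the definition of $\omega_q$ we may therefore take $b_k=C'(s^{-3/4}k^{-1/4}+\rho/k)$. For $q>1$ this proves (13) in case (a). ∎

### 6.2. Deterministic construction

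Let $d$ be prime and $m\ge2$. The words of the *multiplicity code* are indexed by the polynomials $f\in\mathbb F_d[x]$ of degree less than $r$. The letter of $f$ at $x_0\in\mathbb F_d$ is
$$\big(f(x_0),f'(x_0),\dots,f^{(m-1)}(x_0)\big).$$
For $m\le r\le d$, Hermite interpolation shows that the code has strength $\lfloor r/m\rfloor$, which is at least $4t$.

Kalev and Ta-Shma [KT22] proved that these graphs are lossless expanders. We need a bound at every set size. We obtain it by the method used to count tangencies of plane curves in [ESZ16, Zah20].

**Lemma 6.1.** *The multiplicity code satisfies $\varepsilon_k\le2mr(2k)^{1/m}/d$ for all $k$.*

*Proof.* Put $D=2mr(2k)^{1/m}$; we may assume $D<d$. We show that every nonempty set $W$ of at most $k$ polynomials has a member that shares at most $D$ neighbors with the others. Removing such members one at a time proves the lemma.

Let $H=\lceil(2k)^{1/m}\rceil-1$ and $L=mrH$. Consider the polynomials $P(x,u_0,\dots,u_{m-1})$ of degree at most $L$ in $x$ and at most $H$ in each $u_i$. They form a space of dimension
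$$(L+1)(H+1)^m>k(2L+1).$$
Each polynomial $P[f]=P(x,f,\dots,f^{(m-1)})$ has degree at most $2L\le D$. So some nonzero $P$ has $P[f]=0$ for all $f\in W$. Choose one of least total degree.

This $P$ must involve some $u_i$; let $i$ be the largest such index. Since $H<d$, the derivative $P_i=\partial P/\partial u_i$ is nonzero. By minimality, $P_i[f]\ne0$ for some $f\in W$.

Suppose that another $g\in W$ has the same letter as $f$ at $x_0$. Then $g-f$ vanishes at $x_0$ to some order $e$ with $m\le e<r<d$. So $(g-f)^{(l)}$ vanishes there to order exactly $e-l$, for each $l\le i$. Expanding $P$ gives
$$0=P[g]-P[f]\equiv P_i[f]\,(g-f)^{(i)}\pmod{(x-x_0)^{e-i+1}},$$
because the linear terms with $l<i$ and all nonlinear terms vanish to higher order. Hence $P_i[f](x_0)=0$. There are at most $D$ such points $x_0$. ∎

*Proof of Proposition 1.4(b).* By the lemma, $2\varepsilon_{2k}\le8mrk^{1/m}/d$. Thus $\varepsilon_{2s}\le1/12$. Taking $b_k=(8mr/d)k^{1/m-1}$ gives
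$$\omega_q\le\frac{8mr}d\Big(\sum_{k\le s}k^{-q(1-1/m)}\Big)^{1/q}.\tag{14}$$
If $q>m/(m-1)$, this is $O(r/d)=O(\rho)$. If $q<m/(m-1)$, it is $O((r/d)s^{1/m+1/q-1})=O(s^{1/q-1})$. This proves (13). ∎

*Proof of Proposition 1.5.* Take $r=\lceil m\log p/\log s\rceil$, and let $d$ be the least prime above $48mrs^{1/m}\log(es)$. Then $d\le C_ms^{1/m}\log p$ and $d^r\ge p$. Keep any $p$ words of the multiplicity code. The graph has $n=d^{m+1}$, and $\varepsilon_{2s}\le1/12$ by Lemma 6.1. For $q\le m/(m-1)$, (14) gives
$$\omega_q\le(8mr/d)\,s^{1/m+1/q-1}\log(es)\le s^{1/q-1}.\qquad∎$$

## 7. Conclusions

In $\ell_1$ and in prediction, expanders with a vanishing expansion constant, in the sense of Theorem 1.3, are asymptotically as accurate as an orthogonal design, and polynomial time estimators achieve this accuracy. For $q>1$ the risk has the additional term $\tau s\omega_q$. No estimator avoids it on the worst graphs with a given profile, on random codes, or on multiplicity codes (up to a logarithm at $q=m/(m-1)$).

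Some questions remain. Our sharpest tunings use $s$ and $\sigma$. We have not determined the exact constants for the Dantzig selector, and we do not claim that the threshold $1/4$ is optimal.

## References

- [AGR15] Z. Allen-Zhu, R. Gelashvili, I. Razenshteyn. Restricted isometry property for general p-norms. arXiv:1407.2178.
- [Bel18] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
- [BGIKS08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. arXiv:0804.4666.
- [BLT18] P. C. Bellec, G. Lecué, A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46, 2018.
- [BRT09] P. Bickel, Y. Ritov, A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 2009.
- [CT07] E. Candès, T. Tao. The Dantzig selector: statistical estimation when p is much larger than n. *Ann. Statist.* 35, 2007.
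- [dC10] Y. de Castro. Optimal designs for Lasso and Dantzig selector using expander codes. arXiv:1010.2457.
- [DSV12] A. Dimakis, R. Smarandache, P. Vontobel. LDPC codes for compressed sensing. *IEEE Trans. Inform. Theory* 58, 2012.
- [ESZ16] J. Ellenberg, J. Solymosi, J. Zahl. New bounds on curve tangencies and orthogonalities. *Discrete Analysis*, 2016.
- [FMSSW07] J. Feldman, T. Malkin, R. Servedio, C. Stein, M. Wainwright. LP decoding corrects a constant fraction of errors. *IEEE Trans. Inform. Theory* 53, 2007.
- [FR13] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- [GGWM24] Y. Guo, S. Ghosh, H. Weng, A. Maleki. A note on the minimax risk of sparse linear regression. arXiv:2405.05344.
- [GMM22] V. Guruswami, P. Manohar, J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578.
- [GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56, 2009.
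- [KM26] C. Kümmerle, D. G. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475.
- [KT22] I. Kalev, A. Ta-Shma. Unbalanced expanders from multiplicity codes. *RANDOM*, 2022.
- [Rot17] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* 46, 2017.
- [SC16] W. Su, E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44, 2016.
- [Sid67] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.
- [SS96] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory* 42, 1996.
- [Tib96] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B* 58, 1996.
- [YZ10] F. Ye, C.-H. Zhang. Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. *J. Mach. Learn. Res.* 11, 2010.
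- [Zah20] J. Zahl. Counting higher order tangencies for plane curves. *Combin. Probab. Comput.* 29, 2020.
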